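\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\Bin}{\mathcal B}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Average performance of convex relaxations\\ using the best dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf AMS class:} 41A46, 41A63, 52A39, 52B20, 90C25.

\begin{abstract}
We determine how sparse the output of Basis Pursuit Denoising can be, on random data, when the dictionary is chosen in the best possible way with no limit on its size. Let the data be uniform in a ball of radius $\theta$ of any norm on $\RR^N$, and let $\tau<\theta$ be the tolerance in that norm. For every dictionary, the number of atoms used is stochastically at least a binomial variable with parameters $N$ and $1-\tau/\theta$. This bound is sharp. In contrast, $\ell_0$ minimization needs at most one atom once the dictionary is rich enough. When the data and the tolerance are governed by two different norms, the optimal constants are the mixed volumes of the two unit balls.

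The obstruction is convexity itself. The same bounds hold for every convex penalty, every convex fidelity term, and every notion of sparsity that confines the output to a $K$-dimensional set. They follow from a new volume inequality for mixed subdivisions, which we prove by a dimension count in a space of Laurent polynomials.
\end{abstract}

\section{Introduction}
\subsection{The problem under consideration}

Let $(\psi_i)_{i\in I}$ be a dictionary, that is, a finite family of vectors (atoms) spanning $\RR^N$. The atoms need not be normalized. Write $\Psi\lambda=\sum_{i\in I}\lambda_i\psi_i$. Given a norm $\|.\|$ with unit ball $B$, a tolerance $\tau>0$ and a datum $d\in\RR^N$, consider for $p=0$ and $p=1$ the problem
\[
(\mathcal P^p_d):\qquad \mbox{minimize }\ \ell_p(\lambda)\quad\mbox{subject to}\quad \|d-\Psi\lambda\|\le\tau,
\]
where $\ell_0(\lambda)=\#\{i:\lambda_i\ne0\}$ and $\ell_1(\lambda)=\sum_i|\lambda_i|$. The first problem defines the sparsest approximation. The second is its convex relaxation, the constrained form of Basis Pursuit Denoising \cite{CDS}, which we call Basis Pursuit for short.

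Malgouyres and Nikolova \cite{MN} proposed to judge such models by drawing $d$ uniformly in $\theta D$, where $D$ is the unit ball of a second norm $f_d$. They proved that the data in $\theta D$ for which $(\mathcal P^0_d)$ uses $K$ atoms have measure
\begin{equation}\label{MNlaw}
\overline C_K\,\theta^N\Big(\frac\tau\theta\Big)^{N-K}(1+o(1))\qquad\mbox{as }\ \frac\tau\theta\to0 .
\end{equation}
Here $\overline C_K$ has one term for each $K$-dimensional subspace spanned by atoms. For $0<K<N$ and atoms in general position, it grows like $(\#I)^K$.

Two questions motivate their work: how to tune the dictionary, and how practical algorithms compare with $(\mathcal P_d^0)$. These questions are linked, because an algorithm which does badly with one dictionary might do well with another, designed for it. We therefore ask:
\begin{center}
\emph{What is the best average performance of Basis Pursuit, over all dictionaries?}
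\end{center}

One may also hope to do better with another penalty or fidelity term. We call \emph{convex model} any problem
\[
(\mathcal C_d):\qquad \mbox{minimize }\ \ph(v)+g(d-v)\quad\mbox{over }v\in\RR^N,
\]
where $\ph,g:\RR^N\to\RR\cup\{+\infty\}$ are proper, convex, lower semicontinuous, and do not depend on $d$. When the minimum is finite and attained, we denote by $v(d)$ the minimizer nearest to $d$ in the Euclidean norm, and by $r(d)=d-v(d)$ the residual.

Basis Pursuit is the convex model in which $g$ is $0$ on $\tau B$ and $+\infty$ elsewhere, and $\ph$ is the norm
\[
\|v\|_P=\min\{\ell_1(\lambda):\Psi\lambda=v\},\qquad\mbox{whose unit ball is}\quad P=\conv\{\pm\psi_i:i\in I\}.
\]
We denote by $\kappa(d)$ the least value of $\ell_0(\lambda)$ among the solutions of $(\mathcal P^1_d)$ with $\Psi\lambda=v(d)$.

\begin{remark}
If $\|.\|$ is strictly convex, all solutions of $(\mathcal P^1_d)$ have the same $\Psi\lambda$, so $\kappa(d)$ is the size of the sparsest solution. For general convex models some rule for ties is needed. Indeed, choosing the sparsest minimizer when $\ph=0$ would be the problem $(\mathcal P^0_d)$ itself.
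\end{remark}

\subsection{Our contribution}

For non-empty compact convex sets $A,E\subset\RR^N$, Minkowski's theorem gives the volume of $sA+tE$, for $s,t\ge0$, as a polynomial:
\begin{equation}\label{steiner}
|sA+tE|=\sum_{k=0}^N c_k(A,E)\,s^kt^{N-k}.\qquad\mbox{We set}\quad S_K(A,E)=\sum_{k=0}^Kc_k(A,E).
\end{equation}
Thus $c_k(A,E)$ is $\binom Nk$ times the mixed volume of $k$ copies of $A$ and $N-k$ copies of $E$. Our results are as follows.

\begin{itemize}
\item For every convex model, every $K$-dimensional set $\Sigma$ (for instance the $K$-sparse vectors of any dictionary), and all $A$ and $E$,
\begin{equation}\label{main}
\big|\{d\in A+E:\ v(d)\in\Sigma,\ r(d)\in E\}\big|\ \le\ S_K(A,E).
\end{equation}
This is Theorem \ref{thm-main}. The right-hand side depends neither on the model nor on $\Sigma$.

\item Basis Pursuit saturates \eqref{main}. If $f_d=\|.\|$ is any norm and $\eps=\tau/\theta<1$, then
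\[
\sup_{\rm dictionaries}\PP\big(\kappa(d)\le K\big)=\sum_{k=0}^K\binom Nk(1-\eps)^k\eps^{N-k},
\qquad
\inf_{\rm dictionaries}\EE\,\kappa(d)=N(1-\eps)
\]
for all $N$ and $K$ (Theorem \ref{thm-proba}). A tolerance of $10\%$ thus costs at least $0.9N$ atoms on average, whatever the dictionary. For $(\mathcal P^0_d)$, one atom is enough as soon as the dictionary contains a $\tau$-net of $\theta D$.

\item For two arbitrary norms, Basis Pursuit obeys a law of the form \eqref{MNlaw}, and the supremum of its constant over all dictionaries is exactly $c_K(D,B)$. When $\theta D=A+\tau B$ for a convex body $A$, we also find the optimum at the given tolerance. It is approached, for all $K$ at once, by taking the vertices of a polytope close to $A$ as atoms (Theorem \ref{thm-bp}).

\item Other distributions are covered as well. For the density proportional to $e^{-\|d\|}$, the optimal law of $N-\kappa(d)$ is a truncated Poisson law. For Gaussian data with polynomially decaying spectrum in a Hilbert space, penalized Basis Pursuit cannot improve on the rate of linear approximation with any finite dictionary (Corollary \ref{cor-hilbert}). This density and the passage to infinite dimension are among the perspectives of \cite{MN}.
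\end{itemize}

The main step is Proposition \ref{prop-comp}, which compares two different mixed subdivisions on a common region.

\subsection{Relation to other bounds on performance}

For a fixed dictionary, the sets of data on which Basis Pursuit is sparse were studied by Malgouyres \cite{M07}, and our Lemma \ref{lem-bp} is in the spirit of that work. Steiner's formula is used in \cite{BHW} to estimate how often a given $\ell_1$ relaxation is exact on a random target. We are not aware of an earlier determination of the optimum over dictionaries, even for Euclidean norms.

Lower bounds valid for all dictionaries \emph{of a given size} are known in Euclidean space; see Ak\c cakaya and Tarokh \cite{AT}, and Mulayoff and Michaeli \cite{MM}. They count subspaces and apply to $(\mathcal P^0_d)$, so they necessarily become void as $\#I$ grows. The bound \eqref{main} does not involve $\#I$.

The closest results come from statistics. For the Lasso and a standard Gaussian $d$, Stein's identity shows that $\EE\langle d,v(d)\rangle$ is the expected rank of the active atoms \cite{ZHT,TT,DKFPC}. By the Cauchy--Schwarz inequality, this expected rank is at least $N-(N\,\EE\|r(d)\|_2^2)^{1/2}$. A dictionary-free bound on the mean is thus implicit in those papers, for Gaussian data and a quadratic fidelity term. Proposition \ref{prop-stein} below adapts that idea to any norm. Our theorems give the whole optimal distribution, in any normed space and over all convex models, and their proof does not use Stein's identity. Lower bounds on a different quantity, the prediction error of convex estimators, are given in \cite{Bellec}.

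Recovery theorems such as \cite{Tropp} concern a sparse vector plus noise, with a tolerance large enough to absorb the noise. Theorem \ref{thm-proba}(i) describes what happens, around any vector, when the tolerance is smaller than the noise.

As for the tools, the facts in Section \ref{sec-cells} are classical \cite{HS}. The degeneration in the first step of the proof of Proposition \ref{prop-comp} is that of Canny and Emiris \cite{CE}. The link between mixed cells and monomial bases is due to Emiris and Rege \cite{ER} and to Pedersen and Sturmfels \cite{PS}. What we add is the comparison of two subdivisions through the same polynomials, and its transfer to convex optimization.

\subsection{Notations}

The Lebesgue measure of $X\subset\RR^N$ is $|X|$. The Lebesgue measure in a $k$-dimensional subspace is $|.|_k$, with $|\{0\}|_0=1$. The Euclidean norm is $\|.\|_2$. A convex body is a compact convex set with non-empty interior. For $0\le\eps\le1$ we write
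\[
\Bin_N(K,\eps)=\sum_{k=0}^K\binom Nk(1-\eps)^k\eps^{N-k}.
\]
The coefficients $c_k(A,E)$ are translation invariant, increasing under inclusion, and continuous for the Hausdorff distance \cite[Section 5.1]{Schneider}.

A condition on $v(d)$ or $r(d)$ includes the requirement that $v(d)$ exists. Since $(d,v)\mapsto\ph(v)+g(d-v)$ is lower semicontinuous, $v(.)$ is a Borel map on a Borel set \cite[Chapter 14]{RW}. The sets measured below are therefore measurable.

\section{Measuring the cells of a mixed subdivision}\label{sec-cells}
\subsection{Preliminary results}

We begin with a discrete version of $(\mathcal C_d)$, in which the residual is split into $m$ pieces. A \emph{system} is a list $(Q_i,h_i)_{0\le i\le m}$ of non-empty finite sets $Q_i\subset\RR^N$ and height functions $h_i:Q_i\to\RR$. For $u\in\RR^N$, let
\[
F_i(u)=\big\{q\in Q_i:\ q\mbox{ minimizes }h_i(q)-\langle u,q\rangle\big\}.
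\]
A \emph{relation} on a family of finite sets $(G_i)$ is a non-zero array $(a_{i,q})_{q\in G_i}$ such that
\[
\sum_qa_{i,q}=0\ \mbox{ for each }i,\qquad \sum_{i,q}a_{i,q}\,q=0 .
\]
The family is \emph{independent} if it has no relation. Equivalently, after choosing $q_i\in G_i$, all the vectors $q-q_i$ with $q\in G_i\setminus\{q_i\}$ are jointly linearly independent. The system is \emph{generic} if $(F_i(u))_{0\le i\le m}$ is independent for every $u$.

For $S\subset\{1,\dots,m\}$, put $\bar S=S\cup\{0\}$ and $M_S=\sum_{i\in\bar S}\conv Q_i$. The notation $i\notin S$ always means $i\in\{1,\dots,m\}\setminus S$. For $d\in M_S$, consider the linear program
\begin{equation}\label{LP}
w_S(d)=\min\Big\{\sum_{i\in\bar S}\sum_{q\in Q_i}\alpha_{i,q}h_i(q)\ :\ \sum_{i\in\bar S}\sum_{q\in Q_i}\alpha_{i,q}\,q=d\Big\},
\end{equation}
where each $\alpha_i$ is a probability vector on $Q_i$. A \emph{certificate} for $\alpha$ is a vector $u$ such that $\supp\alpha_i\subset F_i(u)$ for all $i\in\bar S$.

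\begin{lemma}\label{lem-gen}
\begin{itemize}
\item[(i)] An arbitrarily small change of the heights makes a system generic. If $(F_i(u))_{1\le i\le m}$ is already independent for every $u$, it is enough to change $h_0$.
\item[(ii)] A feasible $\alpha$ solves \eqref{LP} if and only if it has a certificate. In a generic system the solution is unique.
\item[(iii)] In a generic system, almost every $d\in M_S$ is \emph{$S$-regular}, meaning that its solution satisfies $\sum_{i\in\bar S}(\#\supp\alpha_i-1)=N$. For such a $d$ the certificate $u$ is unique, and $F_i(u)$ is a single point for each $i\notin S$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Assertion (i).} Fix one relation for each of the finitely many dependent families of subsets $G_i\subset Q_i$. If $G_i=F_i(u)$ for all $i$, then $h_i-\langle u,.\rangle$ is constant on $G_i$, and hence $\sum a_{i,q}h_i(q)=0$. So it suffices to choose the heights outside finitely many hyperplanes. Under the additional hypothesis, only relations with $(a_{0,q})_q\ne0$ can occur, and each of them excludes an affine hyperplane of choices for $h_0$.

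\emph{Assertion (ii).} The first claim is linear programming duality, which also provides a certificate common to all solutions. The difference of two distinct solutions would be a relation on $(F_i(u))_{i\in\bar S}$.

\emph{Assertion (iii).} The sum is at most $N$ by independence. If it is smaller, $d$ lies in one of finitely many proper affine subspaces. If it equals $N$, choose $q_i\in\supp\alpha_i$. The $N$ independent equations $\langle u,q-q_i\rangle=h_i(q)-h_i(q_i)$, for $q\in\supp\alpha_i\setminus\{q_i\}$, determine $u$. Two points in $F_i(u)$ with $i\notin S$ would then give $N+1$ linearly independent vectors.
\end{proof}

\subsection{Dilating the summands}

Consider a generic system. When $S=\{1,\dots,m\}$ we drop the index $S$. For $d\in M$, with solution $\alpha$, define
\[
x_i(d)=\sum_q\alpha_{i,q}\,q,\qquad k_i(d)=\#\supp\alpha_i-1,\qquad T(d)=\{i\ge1:k_i(d)\ge1\}.
\]
The points $d$ with prescribed supports $(G_i)$ form a \emph{cell}, which is the direct sum of the relative interiors of the simplices $\conv G_i$. The cells partition $M$; this partition is called a mixed subdivision.

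\begin{lemma}\label{lem-scale}
Let $s_0,\dots,s_m>0$. The map $\Phi(d)=\sum_is_ix_i(d)$ is a bijection from $M$ onto $\sum_is_i\conv Q_i$, and for every Borel set $X\subset M$,
\[
|\Phi(X)|=\int_X\ \prod_{i=0}^ms_i^{k_i}.
\]
In particular, with $A=\conv Q_0$ and $E=\sum_{i\ge1}\conv Q_i$,
\begin{equation}\label{cells}
|\{d\in M:k_0(d)=k\}|=c_k(A,E).
\end{equation}
\end{lemma}

\begin{proof}
Multiply the points of $Q_i$ and their heights by $s_i$. Then $F_i(u)$ becomes $s_iF_i(u)$. The new system is therefore generic, and the same arrays $\alpha$ have a certificate. By Lemma \ref{lem-gen}(ii), these arrays are in bijection both with $M$ and with $\sum_is_i\conv Q_i$, and $\Phi$ is the resulting bijection.

On each cell, $\Phi$ is affine and dilates the directions of $G_i$ by $s_i$. This gives the integral formula. To get \eqref{cells}, take $X=M$, $s_0=s$ and $s_i=1$ for $i\ge1$, and compare with \eqref{steiner}.
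\end{proof}

\section{Cells involving many summands occupy little room}

We now change the summand of index $0$ and keep the others. The two subdivisions may have unrelated cells. They can nevertheless be compared on the smaller of the two Minkowski sums.

\begin{proposition}\label{prop-comp}
Let $(Q_i,h_i)_{0\le i\le m}$ be a generic system with $Q_1,\dots,Q_m\subset\mathbb Q^N$. Let a second generic system be obtained by replacing $(Q_0,h_0)$ with $(Q_0',h_0')$, where $\conv Q_0'\subset\conv Q_0$. Mark with a prime the objects attached to the second system. Then for every integer $j$,
\[
|\{d\in M':\#T(d)\ge j\}|\ \le\ |\{d\in M':\#T'(d)\ge j\}| .
\]
\end{proposition}

\begin{remark}
No link between $h_0$ and $h_0'$ is assumed. This is why the penalty, and with it the dictionary, disappears from the final bound.
\end{remark}

\begin{proof}
After a dilation of $\RR^N$, we may assume that $Q_1,\dots,Q_m\subset\ZZ^N$. For almost every $z\in[0,1)^N$, the set $\Lambda=z+\ZZ^N$ has the following property: for every $S$, all points of $\Lambda\cap M_S$ and of $\Lambda\cap M_S'$ are $S$-regular in their respective systems. Fix such a $z$.

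For a bounded set $X$, let $R(X)$ be the real vector space with a basis of formal monomials $y^d$, $d\in\Lambda\cap X$. We multiply these by Laurent polynomials using $y^qy^d=y^{q+d}$ for $q\in\ZZ^N$. For a number $t>0$, to be fixed below, define
\[
p_i=\sum_{q\in Q_i}t^{h_i(q)}y^q\quad(1\le i\le m),\qquad
W_S=\Big(\prod_{i\notin S}p_i\Big)R(M_S)\ \subset\ R(M).
\]
Since $p_iR(M_S)\subset R(M_{S\cup\{i\}})$ for $i\notin S$, the space $W_S$ increases with $S$.

\medskip\noindent\emph{Step 1: a basis close to the monomials.}
Let $d\in\Lambda\cap M$ have solution $\alpha$ and certificate $u$, and put $T=T(d)$. For $i\notin T$ we have $x_i(d)\in Q_i$. Hence
\[
b=d-\sum_{i\notin T}x_i(d)\ \in\ \Lambda\cap M_T .
\]
The array $(\alpha_i)_{i\in\bar T}$ is certified by $u$, so it solves the program defining $w_T(b)$. By Lemma \ref{lem-gen}(iii), $u$ is its only certificate and $F_i(u)=\{x_i(d)\}$ for $i\notin T$. Define
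\[
e_d=t^{w(d)}y^d,\qquad \xi_d=t^{w_T(b)}\,y^b\prod_{i\notin T}p_i\ \in\ W_T .
\]
Expanding the product gives a sum over all choices $\mathbf q=(q_i)_{i\notin T}$ with $q_i\in Q_i$:
\[
\xi_d=\sum_{\mathbf q}t^{\nu(\mathbf q)}\,e_{b+\sum q_i},\qquad
\nu(\mathbf q)=w_T(b)+\sum_{i\notin T}h_i(q_i)-w\Big(b+\sum_{i\notin T}q_i\Big).
\]
Complete $(\alpha_i)_{i\in\bar T}$ by unit masses at the points $q_i$. This array is feasible for $b+\sum q_i$, so $\nu(\mathbf q)\ge0$, with equality exactly when the array has a certificate. Such a certificate also certifies $(\alpha_i)_{i\in\bar T}$, so it must be $u$. Hence $\nu(\mathbf q)=0$ if and only if $q_i=x_i(d)$ for all $i\notin T$. That choice contributes the term $e_d$.

Consequently, the matrix of the family $(\xi_d)$ in the basis $(e_d)$ of $R(M)$ tends to the identity as $t\to0$. The same holds in the second system. We fix $t$ so small that all principal minors of both matrices are non-zero.

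\medskip\noindent\emph{Step 2: the $\xi_d$ with $T(d)\subset S$ form a basis of $W_S$.}
These vectors lie in $W_S$, and they are linearly independent by Step 1. As $\dim W_S\le\#(\Lambda\cap M_S)$, it is enough to show that there are at least $\#(\Lambda\cap M_S)$ of them.

Let $b\in\Lambda\cap M_S$ have certificate $u$. By Lemma \ref{lem-gen}(iii), $F_i(u)=\{q_i\}$ for $i\notin S$. The solution for $b$, completed by unit masses at the $q_i$, is certified by $u$. It is therefore the solution for $d=b+\sum_{i\notin S}q_i\in\Lambda\cap M$. So $T(d)\subset S$ and $b=\sum_{i\in\bar S}x_i(d)$. The map $b\mapsto d$ is thus injective, as required.

\medskip\noindent\emph{Step 3: counting dimensions.}
Put
\[
W=\sum_{\#S<j}W_S,\qquad L=\{d\in\Lambda\cap M:\#T(d)<j\},
\]
and define $W'$ and $L'$ in the same way. By Step 2, $(\xi_d)_{d\in L}$ is a basis of $W$, and likewise $\dim W'=\#L'$. The principal minor indexed by $L$ is non-zero. Hence an element of $W$ is determined by its coefficients on the monomials $y^d$ with $d\in L$.

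The two systems have the same polynomials $p_i$, and $M_S'\subset M_S$ for every $S$. Therefore
\[
W'\subset W\cap R(M').
\]
An element of $W'$ is thus determined by its coefficients on the $y^d$ with $d\in L\cap M'$, since its other coefficients indexed by $L$ vanish. It follows that
\[
\#L'\le\#(L\cap M').
\]
For any Borel set $X$, the integral of $\#((z+\ZZ^N)\cap X)$ over $z\in[0,1)^N$ is $|X|$. Integrating the last inequality gives
\[
|\{d\in M':\#T'(d)<j\}|\le|\{d\in M':\#T(d)<j\}| .
\]
Taking complements in $M'$ ends the proof.
\end{proof}

When the last $m$ summands are small, $\#T(d)$ is usually equal to $N-k_0(d)$. This leads to the statement we shall use.

\begin{corollary}\label{cor-disc}
Let $A\subset C$ and $E$ be polytopes. Consider a generic system with $\conv Q_0=C$, and with $Q_i\subset\mathbb Q^N$ and $\conv Q_i=\frac1mE$ for $1\le i\le m$. Then for $0\le K\le N$,
\[
|\{d\in A+E:k_0(d)\le K\}|\le S_K(A,E)+\frac{|C+2E|}m .
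\]
\end{corollary}

\begin{proof}
For almost every $d$ we have $\sum_{i\ge0}k_i(d)=N$. In that case $k_0(d)\le K$ implies that $k_i(d)\ge2$ for some $i\ge1$, or that $\#T(d)\ge N-K$.

Lemma \ref{lem-scale}, with $s_i=m$ and all other factors equal to $1$, gives
\[
m^2\,|\{k_i\ge2\}|\le\big|C+(2-\tfrac1m)E\big|\le|C+2E| .
\]
Summing over $i$, the first alternative has measure at most $|C+2E|/m$.

For the second, let $Q_0'$ be the vertex set of $A$. By Lemma \ref{lem-gen}(i), we can choose $h_0'$ so that the second system is generic without changing $h_1,\dots,h_m$. Then $M'=A+E$, and $\#T'(d)\ge N-K$ implies $k_0'(d)\le K$. By Proposition \ref{prop-comp} and \eqref{cells}, the second alternative has measure at most $S_K(A,E)$ in $A+E$.
\end{proof}

\section{Sets of data yielding sparse solutions of a convex model}

We say that $\Sigma\subset\RR^N$ is \emph{$K$-thin} if it is a countable union of compact sets, each of which can be covered by $O(\delta^{-K})$ balls of radius $\delta$ as $\delta\to0$. Any countable union of affine subspaces, or of $C^1$ submanifolds, of dimension at most $K$ is $K$-thin. In particular, $\{\Psi\lambda:\ell_0(\lambda)\le K\}$ is $K$-thin for every dictionary.

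\begin{theorem}\label{thm-main}
Consider any convex model. Let $K\in\{0,\dots,N\}$, let $\Sigma$ be $K$-thin, and let $A$ and $E$ be non-empty compact convex sets. Then
\[
\big|\{d\in A+E:\ v(d)\in\Sigma,\ r(d)\in E\}\big|\ \le\ S_K(A,E).
\]
\end{theorem}

\begin{remark}
The sets $A$ and $E$ need not be symmetric, nor related in any way to $\ph$ and $g$.
\end{remark}

\begin{proof}
Call $X$ the set to be measured. By monotone convergence, we may assume that $\Sigma$ is compact and is covered by $O(\delta^{-K})$ balls of radius $\delta$. Enlarging $A$ and $E$ enlarges $X$, and $S_K$ is continuous. So we may also assume that $A$ and $E$ are polytopes with rational vertices.

Put $C=A+E-E$. This polytope contains $A$, and it contains $d-E$ for every $d\in A+E$. Let $U_\delta$ be the open Euclidean $\delta$-neighborhood of $\Sigma$. The set $\delta^{-1}U_\delta+E$ is covered by $O(\delta^{-K})$ balls of a fixed radius. Hence, for a constant $c$ depending only on $\Sigma$ and $E$,
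\begin{equation}\label{tube}
|\delta^{-1}U_\delta+E|\le c\,\delta^{-K},\qquad0<\delta<1 .
\end{equation}

\medskip\noindent\emph{Step 1: a discrete bound that survives limits.}
Take any system as in Corollary \ref{cor-disc}, and let
\[
Y=\{d\in A+E:\ x_0(d)\in U_\delta,\ k_0(d)>K\}.
\]
Apply Lemma \ref{lem-scale} with $s_0=1/\delta$ and all other factors equal to $1$. Since $\Phi(Y)\subset\delta^{-1}U_\delta+E$, \eqref{tube} gives $\delta^{-K-1}|Y|\le c\,\delta^{-K}$. Together with Corollary \ref{cor-disc}, this yields
\begin{equation}\label{robust}
|\{d\in A+E:x_0(d)\in U_\delta\}|\le S_K(A,E)+\frac{|C+2E|}m+c\,\delta .
\end{equation}

\medskip\noindent\emph{Step 2: approximating a strictly convex model.}
Fix $\eta>0$ and put $g^\eta=g+\eta\|.\|_2^2$. For $d\in X$, the function $v\mapsto\ph(v)+g^\eta(d-v)$ is finite at $v(d)\in d-E$. It therefore has a unique minimizer $v_\eta(d)$ on the compact convex set $d-E$.

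Choose finite continuous convex functions $\ph_m\uparrow\ph$ and $g_m\uparrow g^\eta$, for instance maxima of finitely many affine minorants. Triangulate $C$ and $E$ with rational vertices, so finely that $\ph_m$ and $g_m$, respectively, vary by at most $1/m$ on each simplex. Let $Q_0$ and $Q$ be the two vertex sets, and put $Q_i=\frac1mQ$ for $1\le i\le m$. By Lemma \ref{lem-gen}(i), there are generic heights with
\[
|h_0(q)-\ph_m(q)|\le\frac1m\quad(q\in Q_0),\qquad
\Big|h_i\Big(\frac qm\Big)-\frac{g_m(q)}m\Big|\le\frac1{m^2}\quad(q\in Q).
\]

Fix $d\in X$, and let $x^m\in d-E$ be the point $x_0(d)$ of this system. Jensen's inequality gives
\[
\ph_m(x^m)+g_m(d-x^m)\le w(d)+\frac2m .
\]
We obtain a feasible array in \eqref{LP} by taking for $\alpha_0$ the barycentric coordinates of $v_\eta(d)$, and for every other $\alpha_i$ those of $d-v_\eta(d)$. Hence
\[
w(d)\le\ph(v_\eta(d))+g^\eta(d-v_\eta(d))+\frac4m .
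\]
Let $x\in d-E$ be a cluster point of $(x^m)$. For fixed $l$, the functions $\ph_l$ and $g_l$ are continuous and lie below $\ph_m$ and $g_m$ when $m\ge l$. So
\[
\ph_l(x)+g_l(d-x)\le\ph(v_\eta(d))+g^\eta(d-v_\eta(d)).
\]
Letting $l\to\infty$ shows that $x=v_\eta(d)$. Thus $x^m\to v_\eta(d)$. As $U_\delta$ is open, Fatou's lemma and \eqref{robust} give
\begin{equation}\label{eta}
|\{d\in X:v_\eta(d)\in U_\delta\}|\le S_K(A,E)+c\,\delta .
\end{equation}

\medskip\noindent\emph{Step 3: removing $\eta$ and $\delta$.}
Let $d\in X$. Comparing $v_\eta(d)$ with $v(d)$, we find that $\|d-v_\eta(d)\|_2\le\|r(d)\|_2$, and that the cost of $v_\eta(d)$ in $(\mathcal C_d)$ exceeds the minimum by at most $\eta\|r(d)\|_2^2$. Any cluster point of $v_\eta(d)$ as $\eta\to0$ is therefore a minimizer of $(\mathcal C_d)$ which is at least as close to $d$ as $v(d)$. It must be $v(d)$.

So $v_\eta(d)\in U_\delta$ for all small $\eta$. Fatou's lemma and \eqref{eta} give $|X|\le S_K(A,E)+c\,\delta$, and we let $\delta\to0$.
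\end{proof}

\section{The best dictionary for Basis Pursuit}

In this section $v(d)$ and $r(d)$ refer to Basis Pursuit. The space $\RR^N$ is partitioned into finitely many relatively open cones $\sigma$: the cone $\{0\}$ and the cones over the relative interiors of the proper faces of $P$. The norm $\|.\|_P$ is linear on each of them.

\begin{lemma}\label{lem-bp}
There are numbers $\gamma_\sigma\ge0$, depending only on the dictionary and on $\|.\|$, such that for every Borel set $Y$, every $k$ and every $\tau>0$,
\[
|\{d:v(d)\in Y,\ \kappa(d)=k\}|=\tau^{N-k}\mu_k(Y),\qquad\mbox{where}\quad
\mu_k(Y)=\sum_{\dim\sigma=k}\gamma_\sigma\,|\sigma\cap Y|_k .
\]
Moreover, $\mu_k(P)=c_k(P,B)$.
\end{lemma}

\begin{proof}
The residual $r(d)$ is the unique $\rho\in\tau B$ which minimizes the pair $(\|d-\rho\|_P,\|\rho\|_2)$ in lexicographic order. We claim that
\begin{equation}\label{product}
v,v'\in\sigma\ \mbox{ and }\ r(v+\rho)=\rho\quad\Longrightarrow\quad r(v'+\rho)=\rho .
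\end{equation}
Suppose that some $\rho'\in\tau B$ is strictly better than $\rho$ for the datum $v'+\rho$. For small $s\in(0,1)$ we have $v-sv'\in\sigma$, and so $\|v-sv'\|_P=\|v\|_P-s\|v'\|_P$. By the triangle inequality, the point $\rho''=\rho+s(\rho'-\rho)\in\tau B$ satisfies
\begin{align*}
\|v+\rho-\rho''\|_P&\le\|v\|_P+s\big(\|v'+\rho-\rho'\|_P-\|v'\|_P\big),\\
\|\rho''\|_2&\le\|\rho\|_2+s\big(\|\rho'\|_2-\|\rho\|_2\big).
\end{align*}
Then $\rho''$ is strictly better than $\rho$ for the datum $v+\rho$. This contradiction proves \eqref{product}.

It follows that
\[
\{d:v(d)\in\sigma\cap Y\}=(\sigma\cap Y)+\tau R_\sigma,
\]
where $\tau R_\sigma$ is the set of residuals of the data with $v(d)\in\sigma$. By homogeneity, $R_\sigma\subset B$ does not depend on $\tau$.

Let $k=\dim\sigma$, and let $\Pi$ be the orthogonal projection onto $\sigma^\perp$. Since $\Span\sigma=\sigma-\sigma$, two distinct points of $R_\sigma$ with the same projection would produce one datum with two residuals. Hence $\Pi$ is injective on $R_\sigma$. Every non-empty section of the above set parallel to $\Span\sigma$ is thus a translate of $\sigma\cap Y$. Fubini's theorem gives
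\begin{equation}\label{fubini}
|\{d:v(d)\in\sigma\cap Y\}|=\tau^{N-k}\gamma_\sigma|\sigma\cap Y|_k,\qquad\gamma_\sigma=|\Pi R_\sigma|_{N-k}.
\end{equation}

If $v(d)\in\sigma$, Carath\'eodory's theorem writes $v(d)$ as a non-negative combination of at most $k$ signed atoms of the corresponding face. This combination has $\ell_1$ norm $\|v(d)\|_P$, so $\kappa(d)\le k$. If $\kappa(d)<k$, then $v(d)$ lies in a finite union of subspaces of dimension less than $k$, and by \eqref{fubini} such data form a null set. This proves the first formula.

Finally, $v(d)\in P$ if and only if $d\in P+\tau B$. So $|P+\tau B|=\sum_k\tau^{N-k}\mu_k(P)$ for all $\tau>0$, and \eqref{steiner} identifies the coefficients.
\end{proof}

\begin{theorem}\label{thm-bp}
Let $\|.\|$ and $f_d$ be any two norms, with unit balls $B$ and $D$, and let $K\in\{0,\dots,N\}$.
\begin{itemize}
\item[(i)] Suppose that $\theta D=A+\tau B$ for a convex body $A$. Then
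\[
\sup_{\rm dictionaries}|\{d\in\theta D:\kappa(d)\le K\}|=S_K(A,\tau B).
\]
Any dictionary with $(1-\eta)A\subset P\subset A$, where $0\le\eta<1$, achieves at least $(1-\eta)^K$ times this value.
\item[(ii)] Let $\Delta$ be such that $B\subset\Delta D$. For every dictionary and all $\theta>\Delta\tau$,
\[
\mu_K(D)\,\tau^{N-K}(\theta-\Delta\tau)^K\le|\{d\in\theta D:\kappa(d)=K\}|\le\mu_K(D)\,\tau^{N-K}(\theta+\Delta\tau)^K .
\]
Moreover,
\[
\sup_{\rm dictionaries}\mu_K(D)=c_K(D,B).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The number $\mu_K(D)$ plays for Basis Pursuit the role of $\overline C_K$ in \eqref{MNlaw}. It stays bounded when atoms are added, whereas $\overline C_K$ is unbounded for $0<K<N$.
\end{remark}

\begin{remark}
The hypothesis of (i) holds for all $\tau<\theta$ when $f_d=\|.\|$. By Blaschke's rolling theorem \cite[Section 3.2]{Schneider}, it also holds when $\|.\|$ is Euclidean, $\partial D$ is of class $C^2$ with positive curvature, and $\tau/\theta$ is less than the smallest radius of curvature of $\partial D$. If $A$ is a polytope, its vertices attain the supremum.
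\end{remark}

\begin{proof}
\emph{Assertion (i).} The upper bound is Theorem \ref{thm-main} with $E=\tau B$. The body $A$ is symmetric, because its support function is a difference of two even functions. So for every $\eta\in(0,1)$ there is a dictionary with $(1-\eta)A\subset P\subset A$. For such a dictionary, $v(d)\in P$ implies $d\in\theta D$. Lemma \ref{lem-bp} and the monotonicity of mixed volumes give
\[
|\{d\in\theta D:\kappa(d)\le K\}|\ge\sum_{k=0}^K\tau^{N-k}c_k(P,B)\ge(1-\eta)^KS_K(A,\tau B).
\]

\emph{Assertion (ii).} Since $r(d)\in\Delta\tau D$,
\[
v(d)\in(\theta-\Delta\tau)D\quad\Longrightarrow\quad d\in\theta D\quad\Longrightarrow\quad v(d)\in(\theta+\Delta\tau)D .
\]
The two-sided estimate follows from Lemma \ref{lem-bp} and the identity $\mu_K(sD)=s^K\mu_K(D)$.

Next, $v(d)\in D$ implies $d\in D+\tau B$. Lemma \ref{lem-bp} and Theorem \ref{thm-main} therefore give
\[
\tau^{N-K}\mu_K(D)\le\sum_{k=0}^K\tau^{N-k}c_k(D,B).
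\]
Dividing by $\tau^{N-K}$ and letting $\tau\to0$, we get $\mu_K(D)\le c_K(D,B)$. Conversely, if $P\subset D$ then $\mu_K(D)\ge\mu_K(P)=c_K(P,B)$, and this tends to $c_K(D,B)$ as $P$ tends to $D$.
\end{proof}

\section{Statistical meaning of the bounds}

We now turn these volumes into probabilities.

\begin{theorem}\label{thm-proba}
\begin{itemize}
\item[(i)] Let $d=d_0+\zeta$, where $\zeta$ is uniform in a convex body $\Omega$ and $d_0$ is any random vector independent of $\zeta$. For every convex model, every $K$-thin set $\Sigma$ with $0\le K\le N$, and every $\eps\in[0,1]$,
\[
\PP\big(v(d)\in\Sigma,\ r(d)\in\eps\Omega\big)\le\Bin_N(K,\eps).
\]
\item[(ii)] Let $d$ be uniform in $\theta B$, with $\theta>\tau$. Then
\[
\sup_{\rm dictionaries}\PP(\kappa(d)\le K)=\Bin_N\Big(K,\frac\tau\theta\Big),\qquad
\inf_{\rm dictionaries}\EE\,\kappa(d)=N\Big(1-\frac\tau\theta\Big).
\]
\item[(iii)] Let $d$ have density proportional to $e^{-\|d\|}$. Then for $0\le j\le N$,
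\[
\sup_{\rm dictionaries}\PP(\kappa(d)\le N-j)=e^{-\tau}\sum_{i\ge j}\frac{\tau^i}{i!}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Soft thresholding at level $\eps$ of a uniform point of $[-1,1]^N$ gives equality in (i). So no convex model, on any convex body, does better than coordinatewise soft thresholding does on the cube. By Hoeffding's inequality,
\begin{equation}\label{hoeff}
\Bin_N(K,\eps)\le e^{-2t^2/N}\qquad\mbox{if }\ t\ge0\ \mbox{ and }\ K\le N(1-\eps)-t .
\end{equation}
\end{remark}

\begin{remark}
Assertion (i) applies to the Lasso, the elastic net and the Dantzig selector, with any design. It applies to total variation on a graph with $N$ vertices, where $K$ counts the regions on which the output is constant. It also applies to convex models for $n\times n$ matrices, since the matrices of rank at most $n-j$ form an $(n^2-j^2)$-thin set. In that case, for fixed $\eps>0$, a residual in $\eps\Omega$ typically requires rank at least $n(1-\sqrt\eps)-O(1)$.
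\end{remark}

\begin{proof}
\emph{Assertion (i).} Condition on $d_0$, and apply Theorem \ref{thm-main} with $A=d_0+(1-\eps)\Omega$ and $E=\eps\Omega$. We have $A+E=d_0+\Omega$ and $S_K(A,E)=\Bin_N(K,\eps)|\Omega|$.

\emph{Assertion (ii).} Apply Theorem \ref{thm-bp}(i) with $A=(\theta-\tau)B$. The same dictionaries approach the supremum for all $K$. The second formula then follows from $\EE\,\kappa(d)=N-\sum_{K<N}\PP(\kappa(d)\le K)$.

\emph{Assertion (iii).} Since $e^{-\|d\|}=\int_{\|d\|}^\infty e^{-\theta}\,\mathrm d\theta$, the datum is uniform in $\Theta B$, where the radius $\Theta$ has density $\theta^Ne^{-\theta}/N!$. If $\Theta\le\tau$, then $\kappa(d)=0$. Dilating the dictionary does not change $\kappa$, so a dictionary with $(1-\eta)B\subset P\subset B$ is within a factor $(1-\eta)^N$ of the optimum for all radii at once. The supremum is therefore
\[
\EE\,\Bin_N\big(N-j,\min(1,\tau/\Theta)\big).
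\]
Now $\Theta$ has the law of the $(N+1)$-th point of a Poisson process of rate $1$. Given $\Theta$, the first $N$ points form a uniform sample of $[0,\Theta]$. The expectation above is thus the probability that the process has at least $j$ points in $[0,\tau]$.
\end{proof}

For densities with no particular shape, we can still bound the mean. Let $\|.\|_*$ be the dual norm of $\|.\|$.

\begin{proposition}\label{prop-stein}
Let $d$ have a density $p$ in the Sobolev space $W^{1,1}(\RR^N)$. For every dictionary,
\[
\EE\,\kappa(d)=N+\int\langle\nabla p,r\rangle\ \ge\ N-\tau\int\|\nabla p\|_* .
\]
\end{proposition}

\begin{proof}
We use the proof of Lemma \ref{lem-bp}. For $s>0$, the map $d\mapsto v(d)+s\,r(d)$ sends $\sigma+\tau R_\sigma$ bijectively onto $\sigma+s\tau R_\sigma$, and multiplies measure there by $s^{N-\dim\sigma}$. Both families of sets partition $\RR^N$. So for any compactly supported $C^1$ function $p$,
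\[
\int s^{N-\kappa(x)}\,p\big(x+(s-1)r(x)\big)\,\mathrm dx=\int p .
\]
Differentiating at $s=1$ gives $\int(N-\kappa)p=-\int\langle\nabla p,r\rangle$. As $\kappa$ and $r$ are bounded, this identity extends to $W^{1,1}$ by density. Finally, $\|r\|\le\tau$.
\end{proof}

\section{Illustration: Euclidean norms}

Let $\|.\|=f_d=\|.\|_2$, and let $\omega_N$ be the volume of the unit ball of $\RR^N$. For $d$ uniform in $\theta B$, Theorem \ref{thm-bp}(ii) gives
\[
\EE\,\kappa(d)=N-\frac{\mu_{N-1}(B)}{\omega_N}\,\frac\tau\theta+O\Big(\frac{\tau^2}{\theta^2}\Big),
\qquad\mbox{with}\quad\frac{\mu_{N-1}(B)}{\omega_N}\le N .
\]
In an orthonormal basis, Basis Pursuit is soft thresholding. The cones of dimension $N-1$ are the orthants of the coordinate hyperplanes, and for each of them $\Pi R_\sigma$ is an interval of length $2/\sqrt N$. Since $\omega_{N-1}/\omega_N\ge\sqrt{N/(2\pi)}$, this basis has
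\[
\frac{\mu_{N-1}(B)}{\omega_N}=\frac{2\sqrt N\,\omega_{N-1}}{\omega_N}\ge\sqrt{\frac2\pi}\;N .
\]
To first order in $\tau/\theta$, unlimited redundancy therefore multiplies the mean saving $N-\EE\,\kappa(d)$ by at most $\sqrt{\pi/2}<1.26$.

Orthogonal Matching Pursuit has no such limit, as the block dictionaries of \cite{MM} and the usual greedy estimate \cite{MZ} show. Split $\RR^N$ into $N/n$ coordinate blocks of dimension $n$. Take as atoms a $\frac12$-net of the unit sphere of each block, with at most $5^n$ points per block. For every $\rho\in\RR^N$, some atom satisfies $\langle\rho,\psi_i\rangle^2\ge\frac{49n}{64N}\|\rho\|_2^2$. Each greedy step thus multiplies the squared residual by at most $1-\frac{49n}{64N}$, and the tolerance is reached with at most
\[
\Big\lceil\frac{3N}n\log\frac\theta\tau\Big\rceil
\]
atoms. For fixed $\tau/\theta$ and $n$ of order $\log N$, this is $O(N/\log N)$, with a dictionary of polynomial size. Basis Pursuit uses at least $N(1-\tau/\theta)$ atoms on average, in this dictionary and in every other one.

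Finally, the bounds extend to infinite dimension. We use the penalized form of Basis Pursuit.

\begin{corollary}\label{cor-hilbert}
Let $d$ be a centered Gaussian vector in a separable Hilbert space $H$, with covariance eigenvalues $a_1^2\ge a_2^2\ge\dots$, where all $a_i>0$. Fix any finite family of atoms in $H$, any $\beta>0$ and any $K\ge1$. The probability that $\frac12\|d-\Psi\lambda\|_H^2+\beta\,\ell_1(\lambda)$ has a minimizer with
\[
\ell_0(\lambda)\le K\qquad\mbox{and}\qquad\|d-\Psi\lambda\|_H\le\tfrac12\sqrt K\,a_{4K}
\]
is at most $2e^{-K/2}$.
\end{corollary}

\begin{remark}
If $a_i$ is of order $i^{-s-1/2}$ with $s>0$, this error is of order $K^{-s}$. The projection onto the first $K$ principal axes already achieves that rate.
\end{remark}

\begin{proof}
Let $n=4K$ and let $H_0$ be the span of the first $n$ eigenvectors. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $H_0$ and $H_0^\perp$. We can write $d=d_0+a_n\zeta$, where $\zeta$ is a standard Gaussian vector of $H_0$ independent of $d_0$. The vector $\zeta$ is uniform in a ball of random radius $\Theta$, where $\Theta^2$ is chi-squared with $n+2$ degrees of freedom.

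Condition on $d_0$ and $\Theta$. For any minimizer $\lambda$, the vector $\Pi_0\Psi\lambda$ is the unique solution of the convex model on $H_0$ with datum $\Pi_0d$, fidelity $g=\frac12\|.\|_H^2$ and penalty
\[
\ph(v)=\min\Big\{\beta\,\ell_1(\lambda)+\tfrac12\|\Pi_1(d_0-\Psi\lambda)\|_H^2:\ \Pi_0\Psi\lambda=v\Big\}.
\]
This $\ph$ is proper and convex, and it is lower semicontinuous because $\ell_1$ is coercive.

On the event in the statement, the solution lies in a fixed $K$-thin subset of $H_0$, and its residual has norm at most $\frac14\sqrt n\,a_n$. If $\Theta\ge\frac12\sqrt n$, Theorem \ref{thm-proba}(i) and \eqref{hoeff} bound the conditional probability by $\Bin_n(n/4,1/2)\le e^{-n/8}$. The Chernoff bound for chi-squared variables gives $\PP(\Theta^2<n/4)\le(e^{3/4}/4)^{n/2}\le e^{-n/8}$. The two bounds add up to $2e^{-K/2}$.
\end{proof}

\section{Conclusion and perspectives}

For Basis Pursuit, the dictionary design problem raised in \cite{MN} has an exact answer. The best constants are the mixed volumes of the two unit balls, and for a single norm the best law is binomial. No other convex model can improve on them. Redundancy, which makes $\ell_0$ minimization and greedy pursuit much sparser, cannot take a convex model beyond these limits.

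The following points are not settled here.
\begin{itemize}
\item When $\tau B$ is not a Minkowski summand of $\theta D$, we know the optimal constants as $\tau/\theta\to0$, and Theorem \ref{thm-main} gives an upper bound at every tolerance. We do not know the exact optimum at a fixed tolerance.
\item The theorems concern exact minimizers of a model chosen before the datum is seen. They do not cover early stopping, a least-squares refit on the selected atoms, or reweighting driven by the datum. They do show that a method built on convex minimization needs some such additional step to go beyond the binomial law.
\item Our nearly optimal dictionaries approximate a convex body by a polytope, and may be exponentially large in $N$. The best performance of Basis Pursuit with a prescribed number of atoms remains to be found.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AT}
M.~Ak\c cakaya and V.~Tarokh.
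A frame construction and a universal distortion bound for sparse representations.
{\em IEEE Transactions on Signal Processing}, 56(6):2443--2450, 2008.

\bibitem{Bellec}
P.~C. Bellec.
The noise barrier and the large signal bias of the Lasso and other convex estimators.
arXiv:1804.01230, 2018.

\bibitem{BHW}
S.~Bruckmeier, C.~Hunkenschr\"oder, and R.~Weismantel.
Sparse approximation over the cube.
arXiv:2210.02738, 2022.

\bibitem{CE}
J.~F. Canny and I.~Z. Emiris.
A subdivision-based algorithm for the sparse resultant.
{\em Journal of the ACM}, 47(3):417--451, 2000.

\bibitem{CDS}
S.~S. Chen, D.~L. Donoho, and M.~A. Saunders.
Atomic decomposition by basis pursuit.
{\em SIAM Journal on Scientific Computing}, 20(1):33--61, 1998.

\bibitem{DKFPC}
C.~Dossal, M.~Kachour, J.~Fadili, G.~Peyr\'e, and C.~Chesneau.
The degrees of freedom of the Lasso for general design matrix.
{\em Statistica Sinica}, 23:809--828, 2013.

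\bibitem{ER}
I.~Z. Emiris and A.~Rege.
Monomial bases and polynomial system solving.
In {\em Proceedings of ISSAC}, pages 114--122, 1994.

\bibitem{HS}
B.~Huber and B.~Sturmfels.
A polyhedral method for solving sparse polynomial systems.
{\em Mathematics of Computation}, 64:1541--1555, 1995.

\bibitem{M07}
F.~Malgouyres.
Rank related properties for basis pursuit and total variation regularization.
{\em Signal Processing}, 87(11):2695--2707, 2007.

\bibitem{MN}
F.~Malgouyres and M.~Nikolova.
Average performance of the sparsest approximation using a general dictionary.
arXiv:0803.0524, 2008.
See also {\em Comptes Rendus Math\'ematique}, 347:565--570, 2009.

\bibitem{MZ}
S.~Mallat and Z.~Zhang.
Matching pursuits with time-frequency dictionaries.
{\em IEEE Transactions on Signal Processing}, 41(12):3397--3415, 1993.

\bibitem{MM}
R.~Mulayoff and T.~Michaeli.
On the minimal overcompleteness allowing universal sparse representation.
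arXiv:1804.04897, 2018.

\bibitem{PS}
P.~Pedersen and B.~Sturmfels.
Mixed monomial bases.
In {\em Algorithms in Algebraic Geometry and Applications}, Progress in Mathematics 143, pages 307--316. Birkh\"auser, 1996.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
{\em Variational Analysis}.
Springer, 1998.

\bibitem{Schneider}
R.~Schneider.
{\em Convex Bodies: The Brunn--Minkowski Theory}.
Cambridge University Press, second edition, 2014.

\bibitem{TT}
R.~J. Tibshirani and J.~Taylor.
Degrees of freedom in lasso problems.
{\em The Annals of Statistics}, 40(2):1198--1232, 2012.

\bibitem{Tropp}
J.~A. Tropp.
Just relax: convex programming methods for identifying sparse signals in noise.
{\em IEEE Transactions on Information Theory}, 52(3):1030--1051, 2006.

\bibitem{ZHT}
H.~Zou, T.~Hastie, and R.~Tibshirani.
On the ``degrees of freedom'' of the lasso.
{\em The Annals of Statistics}, 35(5):2173--2192, 2007.

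\end{thebibliography}
\end{document}
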